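# Slow hopping modes bound the information gained by tracking individual receptors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cell can estimate a concentration from the total number of its receptor events, or from the time and place of every event. We ask how much more the second strategy yields when ligands hop between receptors. We treat $N$ identical Markov receptors that exchange their states at arbitrary symmetric, signal-independent rates and observe a constant signal for a long time. If unobserved reactions connect all receptor states, the extra Fisher information rate is at most a constant times the number of slow modes of the hopping network, measured by the trace of a resolvent. The constant depends on the receptor, but not on $N$ or the network. Under a nondegeneracy condition, satisfied by two-state catalytic receptors, a matching lower bound holds on every network. For the absorbing receptors of Singh, Tchernookov and Nemenman we obtain two-sided spectral bounds. On large lattices of dimension $d\le3$ with a large hopping rate $h$, they give a gain per receptor of order $h^{-d/2}$, except on one plane of rate constants, where the gain is zero on every network.

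---

***Introduction.*** Most theories of chemical sensing assume that a cell adds up the activities of its receptors and averages the sum over time [1–3]. Yet the history of a single receptor can say much more than its average. Dwell times improve concentration estimates [4] and can separate several ligands [5, 6]. Using them requires knowing which events belong to the same history. This knowledge is degraded when ligands hop between receptors, or when receptors trade places in a membrane.

Singh, Tchernookov and Nemenman [7] studied two receptors coupled by hopping. They asked whether the resulting negative correlations increase information, as the sign rule of population coding suggests [8, 9]. They also asked whether following the receptors separately is useful. For absorption counts, to Gaussian order, both answers were no. Their analysis does not cover large arrays or the timing of events. The complete record of an array is a partial observation of an interacting particle system, and its likelihood is a sum over all hidden hopping histories.

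Here we bound the long-time Fisher information of this record for identical receptors with symmetric hopping on any network. Its excess over the information in pooled counts is controlled by the spectrum of a *single* random walk on that network. The upper bound requires that unobserved reactions connect all receptor states. The lower bound requires that pairs of events say something that counts do not. The two bounds match on every network for catalytic receptors. For the receptors of Ref. [7], a separate argument gives bounds that match on lattices of dimension up to three.

The closest statistical work that we know concerns multi-object tracking. There, uncertainty about which object produced an observation causes a loss of Fisher information, which has been quantified in special cases [10]; see also [11]. Recent sensing limits with bulk diffusion concern weighted averages and counts [12]. We are not aware of earlier bounds that determine the order of the excess at finite hopping rates. Our proof combines the octopus inequality [13], applied as in [14], with Nash's method [15]. It also uses a two-walker representation of the kind known for the averaging process [16].

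***Background.*** We measure information about a signal $\theta$ by the Fisher information, the variance of the *score* $\partial_\theta\ln P(\text{data}\mid\theta)$. The score of partial data is the conditional expectation of the score of the complete data.

The *absorbing receptor* of Ref. [7] binds a ligand at rate $k_{\rm in}$, releases it at rate $k_{\rm off}\ge0$, and absorbs it at rate $k_{\rm abs}$. Only absorptions are seen. Put $\theta=\ln k_{\rm in}$, $\gamma=k_{\rm in}+k_{\rm off}+k_{\rm abs}$, and $J=k_{\rm in}k_{\rm abs}/\gamma$. The Gaussian calculation of Ref. [7] corresponds to an information rate per receptor of

$$
i_0=\frac{J\,(k_{\rm off}+k_{\rm abs})^2}{\gamma^2-2k_{\rm in}k_{\rm abs}},\tag{1}
$$

whatever the hopping rate.

A simple example shows how much this can miss. Take one isolated receptor with $k_{\rm off}=0$ and $k_{\rm in}\ge k_{\rm abs}$. An interval between absorptions is a free time $U$ plus a bound time $V$, and its score is $1-k_{\rm in}E[U\mid U+V]$. The score is at least $1/2$ when $U+V\le1/(2k_{\rm in})$, which has probability of order $k_{\rm abs}/k_{\rm in}$. The intervals therefore carry information at a rate at least of order $Jk_{\rm abs}/k_{\rm in}$, whereas $i_0\le J(k_{\rm abs}/k_{\rm in})^2$. Near saturation, almost all the information is in the timing. We want to know how much of it survives hopping.

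***The Model.*** A receptor is a finite irreducible Markov chain with stationary law $\pi$. Its reactions $e$ lead from a state $e^-$ to a state $e^+$, possibly the same one. The rates $k_e(\theta)>0$ are smooth in $\theta$, and the stationary fluxes are $j_e=\pi(e^-)k_e$. Each reaction is either *silent* or *visible*, and a visible reaction carries a label $\nu$. We call the receptor *silently connected* if every state can be reached from every other by silent reactions.

An example is the *catalytic receptor*. It binds and unbinds silently at positive rates, with $\theta=\ln k_{\rm in}$. While bound, it activates readout molecules at rate $k_{\rm cat}$, and these activations are visible.

Receptors occupy sites $x=1,\dots,N$ and have states $\sigma_x$. Sites $x$ and $y$ exchange states at a rate $h_{xy}=h_{yx}\ge0$ that does not depend on $\theta$. For two-state receptors, this is a ligand hopping to an empty receptor. Ref. [7] has $N=2$ and $h_{12}=k_{\rm hop}$. The array is in its stationary state $\pi^{\otimes N}$. Define

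$$
(Lf)(x)=\sum_yh_{xy}\,[f(x)-f(y)],\qquad P_t=e^{-tL},\qquad M_p=\operatorname{Tr}\,(1+L/\gamma)^{-p},\tag{2}
$$

where $\gamma=\sum_ek_e$. Each $M_p$ lies between $1$ and $N$. It is a soft count of the hopping modes that relax more slowly than the receptor reacts. We choose the time unit so that $\gamma=1$ at the value of $\theta$ considered.

The *record* $Y$ lists the time, site and label of every visible event in $[0,T]$, with $T\ge2$. Hops are not seen. Let $I_T$ be the Fisher information of $Y$.

For one receptor, let $J=(J_\nu)$ be the mean rates of the labels and $\Sigma$ the long-time covariance of their counts per unit time. The Gaussian information rate of the counts is $i_0=(\partial_\theta J)^{\mathsf T}\Sigma^{+}\partial_\theta J$, where $\Sigma^+$ is the pseudoinverse. This generalizes Eq. (1). The gain from tracking everything is

$$
\Delta_T=I_T/T-Ni_0 .
$$

Throughout, $\|\cdot\|$ is an $L^2$ norm. Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on the single receptor and on $\theta$. They never depend on $N$, $L$ or $T$.

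***Solution.*** We use the standard stirring construction [17]. Give each pair of sites a Poisson clock of rate $h_{xy}$, and let $\omega$ denote all the clocks. They define $N$ *lines* $X^\ell_t$, each of which crosses to the other site whenever a clock involving its site rings. Placing independent stationary receptors $\xi^\ell$ on the lines produces the array. Hence $Y$ is a function of $N$ independent single-receptor records and of $\omega$, whose law does not involve $\theta$. The data processing inequality now answers the first question of Ref. [7] for complete records.

**Theorem 1.** *For every $N$, $L$ and $T$, the Fisher information of $Y$ is at most its value without hopping. The same holds for the mutual information between $Y$ and $\theta$, under any prior.*

To find how much is lost, we first separate out the counts. On one line, let $n_e(t)$ count firings of $e$, and put $dm_e=dn_e-k_e\mathbf 1\{\xi_t=e^-\}\,dt$. For a vector $q=(q_e)$, let $m^q_T=\sum_eq_em_e(T)$, and let $S^q$ be the sum of $m^q_T$ over all lines. Then

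$$
E[S^qS^{q'}]=NT\langle q,q'\rangle,\qquad \langle q,q'\rangle=\sum_ej_eq_eq'_e .
$$

The complete score for the change $k_e\to k_e\exp(\varepsilon q_e)$ is $S^q$ plus an initial-state term of norm $O(\sqrt N)$. The signal corresponds to the direction $g_e=\partial_\theta\ln k_e$.

For each label, solve the Poisson equation of the chain to find $\phi_\nu$ such that

$$
b_\nu(e)=\mathbf 1\{e\text{ has label }\nu\}+\phi_\nu(e^+)-\phi_\nu(e^-)
$$

satisfies $\sum_{e:\,e^-=i}k_eb_\nu(e)=J_\nu$ in every state $i$. Then $S^{b_\nu}$ equals the centered pooled count of $\nu$, up to boundary terms of norm $O(\sqrt N)$. Thus $\Sigma_{\nu\nu'}=\langle b_\nu,b_{\nu'}\rangle$.

Flux conservation gives $J_\nu=\sum_ej_eb_\nu(e)$ for any rates, with $b_\nu$ held fixed. Differentiating shows that the derivative of $J_\nu$ in direction $q$ is $\langle b_\nu,q\rangle$.

Let $B$ be the span of the $b_\nu$, and write $g=b+r$ with $b\in B$ and $r\perp B$. Then $\langle b,b\rangle=i_0$. The variable $S^b$ is a function of $Y$ up to $O(\sqrt N)$, and it is uncorrelated with $S^r$. Therefore

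$$
\Delta_T=\frac1T\,\big\|E[S^r\mid Y]\big\|^2+O\!\left(N/\sqrt T\right).\tag{3}
$$

The direction $r$ is the part of the signal that changes no mean count. Let $\rho_{\nu\nu'}(\tau)$ be the joint density of a label $\nu$ at time $0$ and a label $\nu'$ at time $\tau>0$ on an isolated receptor. Let $\kappa_{\nu\nu'}(\tau)$ be its derivative in direction $r$. This function extends analytically to $\tau=0$.

In the next two theorems, each bound holds up to an additive error $CN/\sqrt T$.

**Theorem 2.** *On every hopping network:*

*(a) If the receptor is silently connected, then $\Delta_T\le CM_1$.*

*(b) If some $\kappa_{\nu\nu'}$ vanishes to finite order $n\ge0$ at $\tau=0$, then $\Delta_T\ge M_{2n+1}/C$.*

*In particular, for a silently connected receptor with some $\kappa_{\nu\nu'}(0)\ne0$, at long times*

$$
\frac{I_T}{T}-Ni_0\;\asymp\;\operatorname{Tr}\,(1+L/\gamma)^{-1}.\tag{4}
$$

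The catalytic receptor satisfies Eq. (4). Indeed, it has $\rho(0)=Jk_{\rm cat}$ and $r_{\rm cat}=-\partial_\theta J/\Sigma$, so $\kappa(0)=Jk_{\rm cat}r_{\rm cat}\neq0$.

The absorbing receptor is different, because it cannot fire twice in immediate succession.

**Theorem 3.** *Consider absorbing receptors on any hopping network. If $k_{\rm in}+k_{\rm off}\ne k_{\rm abs}$, then*

$$
M_3/C\le\Delta_T\le CM_2 .\tag{5}
$$

*If $k_{\rm in}+k_{\rm off}=k_{\rm abs}$, then $\Delta_T$ is zero up to the stated error.*

On a periodic $d$-dimensional lattice with nearest-neighbor rate $h\ge2$, the eigenvalues of $L$ are $2h\sum_{i=1}^d(1-\cos q_i)$. As the side length grows, $M_p/N$ becomes of order $h^{-d/2}$ for $d<2p$, $h^{-p}\ln h$ for $d=2p$, and $h^{-p}$ for $d>2p$. Taking $T\to\infty$ and then $N\to\infty$ gives the exact order of the gain per receptor:

| Receptor | $d=1$ | $d=2$ | $d=3$ |
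|---|---|---|---|
| catalytic | $h^{-1/2}$ | $h^{-1}\ln h$ | $h^{-1}$ |
| absorbing, $k_{\rm in}+k_{\rm off}\ne k_{\rm abs}$ | $h^{-1/2}$ | $h^{-1}$ | $h^{-3/2}$ |

We now prove the upper bounds. Lemmas 1 and 2 below, and Theorem 2(b), are proved in the Supplementary Information.

*Proof of Theorem 2(a).* Call a functional of one line *null* if its conditional mean, given that line's record on $[0,T]$, is zero. The lines and $\omega$ are independent, so a null functional also has conditional mean zero given $Y$. We use this freedom to move the score from the present state of a line into its past. Extend the stationary process to negative times.

**Lemma 1.** *Let the receptor be silently connected and let $r\perp B$. There are bounded stationary functionals $z_e(t)$ of the path on $[t-1,t)$ such that $E[z_e(t)\mid\xi_{t-}=e^-]=0$ and*

$$
m^r_T=\sum_e\int_0^Tz_e\,dm_e+(\text{null})+(\text{remainder}).\tag{6}
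$$

*The remainder has mean zero and norm $O(1)$.*

Let $\Xi$ be the sum of the integrals in Eq. (6) over all lines. The remainders are independent, so

$$
\|E[S^r\mid Y]\|\le\|E[\Xi\mid Y]\|+C\sqrt N .\tag{7}
$$

Now reveal much more than $Y$. Let $\mathcal F$ be the entire history of $\sigma$ and of all reactions. Only exchanges between sites in equal states stay hidden. Given $\mathcal F$, they are Poisson with intensity $h_{xy}\mathbf 1\{\sigma_x=\sigma_y\}$.

Regroup $\Xi$ by sites, writing $m_{x,e}$ for the compensated count of $e$ at $x$. These counts are $\mathcal F$-measurable, so

$$
E[\Xi\mid\mathcal F]=\sum_{x,e}\int_0^T w_{x,e}\,dm_{x,e}.
$$

Here $w_{x,e}(t)$ is the value of $z_e(t)$ on the line through $(x,t-)$, averaged over the hidden exchanges. It depends only on the history before $t$. The martingale isometry and stationarity give

$$
\frac1T\|E[\Xi\mid Y]\|^2\le\sum_{x,e}k_e\,E\big[\mathbf 1\{\sigma_x=e^-\}\,z_e\,z'_e\big].\tag{8}
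$$

In Eq. (8), $z_e$ and $z'_e$ are evaluated on two lines traced backward from $x$, using independent samples of the hidden exchanges.

Let $X_t$ and $X'_t$ be their positions a time $t$ earlier, and call them *tags*. In reversed time, $(\sigma,X,X')$ is a Markov chain with three kinds of moves:

- Reactions run from $e^+$ to $e^-$ at rate $j_e/\pi(e^+)$.
- Sites in different states exchange at rate $h_{xy}$ and carry their tags along.
- Between sites in equal states, each tag jumps independently at rate $h_{xy}$.

The variable $z_e$ is a bounded functional of the reactions met by the first tag during $[0,1]$, and its mean given the starting state is zero. By martingale representation [18], it is an integral against the compensated counts of those reactions. The integrands are differences of conditional expectations of $z_e$, so they are bounded. The same holds for $z'_e$.

The two martingales can jump together only when the tags coincide. The right side of Eq. (8) is therefore at most $C\int_0^1K(t)\,dt$, where

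$$
K(t)=\sum_xP\big(X_t=X'_t\mid X_0=X'_0=x\big).
$$

This function measures how well the identity of a line can be recovered from the complete unlabeled history.

**Lemma 2.** *For every receptor and every network, $\int_0^2t^{p-1}K(t)\,dt\le CM_p$ for $p=1,2$.*

The case $p=1$, with Eqs. (3), (7) and (8), proves Theorem 2(a). ∎

*Proof of Theorem 3.* The absorptions on one line form a stationary renewal process. Its intervals have Laplace transform

$$
\frac{k_{\rm in}k_{\rm abs}}{s^2+\gamma s+k_{\rm in}k_{\rm abs}}=\frac{ka}{(s+k)(s+a)} .
$$

If $k_{\rm off}=0$, take $k=k_{\rm in}$ and $a=k_{\rm abs}$. Otherwise $k$ and $a$ are positive and distinct, hence smooth in $\theta$. By the stirring construction, the law of $Y$ is unchanged if we use receptors that bind at rate $k$, absorb at rate $a$, and never release. We do so.

Both fluxes now equal $J$, and $B$ is spanned by $(a,k)$. Hence $(r_{\rm in},r_{\rm abs})=\lambda(k,-a)$ for some $\lambda$. Put $\alpha=r_{\rm in}+r_{\rm abs}$. The derivative of $(k-a)^2=\gamma^2-4k_{\rm in}k_{\rm abs}$ is zero along $B$ and equals $2\alpha(k^2+a^2)$ along $r$. Comparing with its derivative in $\theta$ gives

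$$
\alpha=\frac{k_{\rm in}(k_{\rm in}+k_{\rm off}-k_{\rm abs})}{\gamma^2-2k_{\rm in}k_{\rm abs}} .
$$

The pair density is $\rho(\tau)=J^2(1-e^{-\gamma\tau})$. Along $r$, the derivative of $J$ is zero and that of $\gamma$ is $\alpha\gamma$. Thus $\kappa(\tau)=\alpha J^2\gamma\tau e^{-\gamma\tau}$. When $\alpha\neq0$, Theorem 2(b) with $n=1$ gives the lower bound.

For the upper bound, we construct Eq. (6) explicitly. A cycle with free time $U$ and bound time $V$ contributes $r_{\rm in}(1-kU)+r_{\rm abs}(1-aV)$ to $m^r$. Inserting the factor $1-kU$ into $Ee^{-sU}$ multiplies it by $s/(k+s)$, and similarly for $V$. Moreover,

$$
r_{\rm in}\frac{s}{k+s}+r_{\rm abs}\frac{s}{a+s}=\alpha\,\frac{s}{k+s}\,\frac{s}{a+s}.
$$

The contribution of the cycle therefore has the same conditional mean, given $U+V$, as $\alpha(1-kU)(1-aV)$.

Consequently Eq. (6) holds with $z_{\rm in}=0$ and $z_{\rm abs}=\alpha(1-kU)$, where $U$ is the line's last completed free time. The remainder comes from the incomplete cycles at the two ends, whose lengths have exponential tails. It has mean zero because all other terms do. The functional $z_{\rm abs}$ is square integrable, so Eqs. (7) and (8) still apply. This settles the case $\alpha=0$.

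In reversed time, $1-kU$ is the compensated count of the second reaction met by the tag. The right side of Eq. (8) is thus at most

$$
\alpha^2ka\int_0^\infty\!\sum_xP\big(X_t=X'_t,\ \text{the first tag has met exactly one reaction}\mid X_0=X_0'=x\big)\,dt .\tag{9}
$$

Work in $L^2$ of $\pi^{\otimes N}$ times counting measure on pairs of sites, with inner product $(\cdot,\cdot)$. For two-state receptors, the tagged chain is reversible for this measure. Let $\delta=\mathbf 1\{x=y\}$, and let $F_t$ be its evolution under the chain, so that $K(t)=(\delta,F_t)$.

Let $R_t$ be the semigroup killed when the first tag meets a reaction. It is self-adjoint, its norm is at most $e^{-t\min(k,a)}$, and $0\le R_t\delta\le F_t$. Let $\mathcal J$ be the operator that flips the state under the first tag and multiplies by the rate of that flip. Its norm is $\sqrt{ka}$.

The integral in Eq. (9) equals $(\Phi,\mathcal J\Phi)$, where

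$$
\Phi=\int_0^\infty R_t\delta\,dt=\sum_{n\ge0}R_n\int_0^1R_t\delta\,dt .
$$

Finally, by reversibility and Lemma 2,

$$
\|\Phi\|^2\le C\Big\|\int_0^1F_t\,dt\Big\|^2=C\int_0^1\!\!\int_0^1K(s+t)\,ds\,dt\le C\int_0^2tK(t)\,dt\le CM_2 .\qquad∎
$$

***Discussion.*** For the receptors covered by Eq. (4), counting draws on all $N$ receptors, while every more elaborate analysis of the record adds only about $M_1$ receptors' worth of information. The gain per receptor vanishes along a sequence of networks exactly when $M_1/N\to0$. For absorbing receptors, Theorem 3 shows that the Gaussian formula of Ref. [7] becomes the true information limit when slow modes are a vanishing fraction of all modes.

Pooling is then nearly optimal because hopping has already destroyed the rest of the information. That loss need not be small. By the example in the Background, fast hopping on a large lattice of saturated absorbing receptors removes a fraction of the information that can be arbitrarily close to one.

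The upper bound also constrains where a cell should process its signals. Suppose several ligands compete for mobile catalytic receptors, and $\theta$ changes the mixture without changing the mean activity. Then $i_0=0$, and no downstream network can gather information at a long-time rate above $CM_1$. When $M_1\ll N$, a rate proportional to $N$ requires the receptor itself to convert dwell times into mean outputs, as kinetic proofreading does [6].

Several limits remain. The constants depend on the receptor rates and have not been optimized. The two sides of Eq. (5) need not match on general networks. Theorem 1 concerns complete records, so it does not prove the finite-time numerical observation about counts in Ref. [7]. Unequal receptors, driven hopping and bulk diffusion are outside the model.

---

## Supplementary Information

***A. Proof of Lemma 1.*** Let $\mathcal G$ be generated by the record of one line on $[0,1]$ and its end states $\xi_0,\xi_1$. We first show that if $m^q_1$ is $\mathcal G$-measurable, then $q\in B$. Write

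$$
m^q_1=\sum_eq_en_e(1)-\int_0^1\psi(\xi_t)\,dt,\qquad \psi(i)=\sum_{e:\,e^-=i}k_eq_e .
$$

Every allowed sequence of reactions occurs with a positive density of times. We compare three families of paths.

1. Paths consisting of one given silent reaction $e$ give the same data whenever it fires. Hence $\psi(e^-)=\psi(e^+)$, and $\psi$ is constant by silent connectivity.
2. A closed silent path gives the same data as a path with no reactions. Hence $q$ sums to zero along it. By silent connectivity there is a function $\phi$ with $q_e=\phi(e^+)-\phi(e^-)$ for all silent $e$.
3. Take a closed path from a fixed state that is silent except for one visible reaction $e$. Its data show only the time and label of $e$. Hence $q_e-\phi(e^+)+\phi(e^-)$ is a number $c_\nu$ that depends only on the label.

It follows that $q-\sum_\nu c_\nu b_\nu$ has the form $\chi(e^+)-\chi(e^-)$, and that the generator maps $\chi$ to a constant. Averaging over $\pi$ shows that this constant is zero. By irreducibility $\chi$ is constant, so $q\in B$.

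Bounded functionals $Z$ with $E[Z\mid\mathcal G]=0$ are dense in the orthogonal complement of $L^2(\mathcal G)$. Each defines a vector $v_Z$ by $\langle v_Z,q\rangle=E[Zm^q_1]$. These vectors form a linear space. Any $q$ orthogonal to that space makes $m_1^q$ measurable, and so lies in $B$. Since the dimension is finite and $r\perp B$, some $Z$ has $v_Z=r$.

Martingale representation gives $Z=\sum_e\int_0^1\zeta_e\,dm_e$, with bounded predictable $\zeta_e$. Let $Z^s$ and $\zeta^s_e$ be their translates to the window $[s,s+1]$, and put

$$
z_e(t)=r_e-\int_{t-1}^t\zeta^s_e(t)\,ds .
$$

The identity

$$
j_er_e=E[Zm_e(1)]=k_e\int_0^1E\big[\zeta_e(t)\mathbf 1\{\xi_t=e^-\}\big]\,dt
$$

says exactly that $E[z_e(t)\mid\xi_{t-}=e^-]=0$.

By Fubini's theorem, $m^r_T-\sum_e\int_0^Tz_e\,dm_e$ equals $\int_0^{T-1}Z^s\,ds$ plus contributions from windows that contain $0$ or $T$. The integral is null by the Markov property. The other contributions are centered and have norm $O(1)$. ∎

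***B. Proof of Lemma 2.*** Regard a function $F(\sigma,x,y)$ as a matrix depending on $\sigma$. Write $|\cdot|$ for the Frobenius or Euclidean norm, and $\|F\|^2=E|F|^2$ with $\sigma\sim\pi^{\otimes N}$.

Let $\Pi$ be the matrix of the transposition of sites $u$ and $v$, and put $U_{uv}F(\sigma)=\Pi F(\sigma^{uv})\Pi$. These operators generate a unitary representation of the symmetric group. The exchange moves of the tagged chain are reversible, with Dirichlet form

$$
\mathcal E(F)=\frac12\sum_{u<v}h_{uv}\,E\Big[\mathbf 1_{\sigma_u\ne\sigma_v}|F-U_{uv}F|^2+\mathbf 1_{\sigma_u=\sigma_v}\big(|F-\Pi F|^2+|F-F\Pi|^2\big)\Big].
$$

Put $d_{uv}=\|F-U_{uv}F\|^2$. The triangle inequality gives

$$
\sum_{u<v}h_{uv}d_{uv}\le4\mathcal E(F).\tag{10}
$$

The main step is an inequality of Nash type. *If $F(\sigma)$ is symmetric and doubly stochastic for every $\sigma$, then for all $t>0$,*

$$
\|F\|^2\le C_0\big[t\,\mathcal E(F)+\operatorname{Tr}P_{2t}\big],\tag{11}
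$$

*where $C_0$ depends only on $\pi_*=\min_i\pi(i)$.*

*Long exchanges.* The octopus inequality [13, Theorem 2.3] holds for operators on the regular representation, and hence in every unitary one. For any site $x$ and weights $c_v\ge0$, it states that

$$
\sum_{u<v;\ u,v\ne x}c_uc_v\,d_{uv}\le\Big(\sum_{v\ne x}c_v\Big)\sum_{v\ne x}c_v\,d_{xv}.
$$

We use the doubling argument of Alon and Kozma [14]. For a symmetric stochastic matrix $P$, put $\mathcal D(P)=\sum_{u<v}P(u,v)d_{uv}$. Expand $P^2(u,v)=\sum_xP(x,u)P(x,v)$ and separate the terms with $x\in\{u,v\}$. Applying the octopus inequality to the others gives

$$
\mathcal D(P^2)\le\sum_x\big[P(x,x)+(1-P(x,x))\big]\sum_{v\ne x}P(x,v)d_{xv}=2\mathcal D(P).
$$

Iterating and using Eq. (10), we obtain

$$
\mathcal D(P_t)\le\lim_{n\to\infty}2^n\mathcal D(P_{t/2^n})=t\sum_{u<v}h_{uv}d_{uv}\le4t\,\mathcal E(F).\tag{12}
$$

From now on $P=P_t$, so $|P|^2=\operatorname{Tr}P_{2t}$. Define

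$$
P^\sigma(u,v)=P(u,v)\mathbf 1_{\sigma_u=\sigma_v},\qquad D_u=\sum_vP^\sigma(u,v),\qquad \eta_u=(\pi_*-D_u)_+ .
$$

Given $\sigma_u$, the sum $D_u$ has mean at least $\pi_*$ and variance at most $\sum_vP(u,v)^2$. Hence

$$
E\eta_u^2\le P_{2t}(u,u).\tag{13}
$$

*Off-diagonal entries.* Let $G$ be $F$ with its diagonal set to zero. Its entries lie in $[0,1]$ and its operator norm is at most $1$, so $|G^2|\le|G|$. Consider the identity

$$
\sum_x\sum_{u<v}P^\sigma(u,v)\,[G(x,u)-G(x,v)]^2=\sum_uD_u\,G^2(u,u)-\operatorname{Tr}(P^\sigma G^2).
$$

The right side is at least $\pi_*|G|^2-|\eta|\,|G|-|P|\,|G|$.

On the left, the terms with $x\in\{u,v\}$ sum to at most $|P|\,|G|$. In every other nonzero term, the bracket is the $(x,u)$ entry of $F-U_{uv}F$. The expected sum of those terms is therefore at most $\mathcal D(P)$. Equations (12) and (13) give

$$
\pi_*\|G\|^2\le4t\,\mathcal E(F)+3|P|\,\|G\| .
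$$

This bounds $\|G\|^2$ as required in Eq. (11).

*Diagonal entries.* For each $x$, define a deterministic function of $y$ by

$$
f_x(y)=\big\|\mathbf 1_{\sigma_x=\sigma_y}[F(x,x)-F(x,y)]\big\| .
$$

Then $f_x(x)=0$. The term $|F-F\Pi|^2$ in the Dirichlet form gives $\sum_{x,y}h_{xy}f_x(y)^2\le\mathcal E(F)$.

For $u,v\ne x$, change variables $\sigma\to\sigma^{uv}$ in $f_x(v)$. The result is $f_x(u)$ with $F$ replaced by $U_{uv}F$. Hence

$$
[f_x(u)-f_x(v)]^2\le2\,\|\text{row }x\text{ of }F-U_{uv}F\|^2 .
$$

Together with Eq. (10), these bounds yield $\sum_xf_x^{\mathsf T}Lf_x\le9\,\mathcal E(F)$.

Since $f_x(x)=0$ and $(1-e^{-s})^2\le s$ for $s\ge0$,

$$
(Pf_x)(x)\le|(1-P)f_x|\le\big(t\,f_x^{\mathsf T}Lf_x\big)^{1/2}.
$$

On the other hand, Minkowski's inequality gives

$$
(Pf_x)(x)\ge\Big\|D_xF(x,x)-\sum_yP^\sigma(x,y)F(x,y)\Big\| .
$$

The last sum is at most $P_{2t}(x,x)^{1/2}$, because each row of $F$ has norm at most $1$. Also $\pi_*F(x,x)\le D_xF(x,x)+\eta_x$. By Eq. (13),

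$$
\pi_*\|F(x,x)\|\le\big(t\,f_x^{\mathsf T}Lf_x\big)^{1/2}+2P_{2t}(x,x)^{1/2}.
$$

Squaring and summing over $x$ completes the proof of Eq. (11).

*Decay in time.* Let $F_s(\sigma,x,y)$ be the probability that the tags coincide at time $s$, starting from $(\sigma,x,y)$. Given the history of $\sigma$, the tags move independently with a common transition matrix $A_s$. This matrix is a product of transpositions and symmetric heat kernels, so it is doubly stochastic. Thus $F_s=E_\sigma[A_sA_s^{\mathsf T}]$ is symmetric and doubly stochastic.

Put $\varphi(s)=\|F_s\|^2$. The reactions preserve $\pi^{\otimes N}$, so their contribution to $\varphi'$ is nonpositive, and $\varphi'\le-2\mathcal E(F_s)$. Apply Eq. (11) with $t=s/(2C_0)$:

$$
\varphi(s)\le-\tfrac14s\,\varphi'(s)+C_0\operatorname{Tr}P_{s/C_0}.
$$

Multiply by $s^{p-1}e^{-s}$ and integrate over $s>0$. Integration by parts gives $-\int s^pe^{-s}\varphi'\le p\int s^{p-1}e^{-s}\varphi$. For $p=1,2$ this term can be absorbed on the left, leaving

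$$
\int_0^\infty s^{p-1}e^{-s}\varphi(s)\,ds\le2C_0\operatorname{Tr}\,(1+L/C_0)^{-p}\le CM_p .
$$

The adjoint chain has the same form, with the original reaction rates. Its function $F^*_s$ obeys the same bound. The lemma follows from $K(2s)=(F^*_s,F_s)\le\frac12\big(\|F^*_s\|^2+\|F_s\|^2\big)$. ∎

***C. Proof of Theorem 2(b).*** Fix the two labels, write $\kappa=\kappa_{\nu\nu'}$, and put

$$
\Gamma=\int_0^1\kappa(\tau)^2\operatorname{Tr}P_{2\tau}\,d\tau .
$$

Near zero, $|\kappa(\tau)|\ge\tau^n/C$. Integrating separately for each eigenvalue of $L$ gives $\Gamma\ge M_{2n+1}/C$.

Let $dQ_{x\nu}$ be the counting measure of label $\nu$ at site $x$, minus $J_\nu\,dt$. We correlate pairs of events, weighting each pair by the prior probability that both lie on one line:

$$
W=\sum_{x,y}\iint\kappa(t-s)\,P_{t-s}(x,y)\,dQ_{x\nu}(s)\,dQ_{y\nu'}(t).
$$

All double integrals in this section run over $0<s<t<T$ with $t-s\le1$.

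*Response.* Perturb the rates by $\varepsilon r$, keeping the definition of $W$ fixed. The mean rates change by $O(\varepsilon^2)$. Hence the mean of $dQ_{x\nu}(s)\,dQ_{y\nu'}(t)$ has density

$$
P_{t-s}(x,y)\,c_\varepsilon(t-s)+O(\varepsilon^2).
$$

Here $c_\varepsilon$ is the connected pair density of one line, and its derivative at $\varepsilon=0$ is $\kappa$. The derivative of $EW$ is therefore at least $(T-1)\Gamma$. That derivative also equals the covariance of $W$ with the score of $Y$, so

$$
(T-1)\Gamma\le(\operatorname{Var}W)^{1/2}\big(\|E[S^r\mid Y]\|+C\sqrt N\big).
$$

By Eq. (3), it remains to prove that $\operatorname{Var}W\le CT\Gamma$.

*Variance at fixed clocks.* Regroup by lines, $W=\sum_{\ell,\ell'}W_{\ell\ell'}$. The term $W_{\ell\ell'}$ has kernel

$$
H_{\ell\ell'}(s,t)=\kappa(t-s)P_{t-s}(X^\ell_s,X^{\ell'}_t),\qquad \sum_{\ell,\ell'}\iint H_{\ell\ell'}^2\le T\Gamma .
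$$

Given $\omega$, terms with different index sets $\{\ell,\ell'\}$ are uncorrelated, because the lines are independent and centered.

Split one term into pieces with $s\in[i,i+1)$ for integer $i$. The events on a line form a subset of a Poisson process of rate $\gamma$. The Poisson moment formula and the Cauchy–Schwarz inequality thus bound the second moment of each piece by $C$ times the integral of $H_{\ell\ell'}^2$ over that piece.

Each piece depends only on the two lines during $[i,i+2]$. Since the chain is finite and irreducible, correlations between pieces decay exponentially with their separation. Therefore $\operatorname{Var}(W_{\ell\ell'}\mid\omega)\le C\iint H_{\ell\ell'}^2$, and $\operatorname{Var}(W\mid\omega)\le CT\Gamma$.

*Variance due to the clocks.* We have

$$
E[W\mid\omega]=\iint(\kappa c_0)(t-s)\,\Psi_{s,t}\,ds\,dt,\qquad \Psi_{s,t}=\sum_\ell P_{t-s}(X^\ell_s,X^\ell_t).
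$$

Name each line by its starting site. Then $\sum_xP_{2\tau-s}(x,X^x_s)$, for $0\le s\le\tau$, is a martingale with a deterministic initial value and final value $\Psi_{0,\tau}$. When the clock of $\{u,v\}$ rings, its squared jump is at most

$$
2\sum_x\big[P_{2\tau-s}(x,u)-P_{2\tau-s}(x,v)\big]^2 .
$$

Summing with the rates $h_{uv}$ gives

$$
\operatorname{Var}\Psi_{0,\tau}\le2\int_0^\tau\operatorname{Tr}\big(LP_{4\tau-2s}\big)\,ds\le\operatorname{Tr}P_{2\tau}.
$$

The function $c_0$ is bounded. So, for fixed $s$, the integral over $t$ in $E[W\mid\omega]$ has variance at most $C\Gamma$. These integrals are independent when their values of $s$ differ by more than $1$. Hence $\operatorname{Var}E[W\mid\omega]\le CT\Gamma$. ∎
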